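\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\sE}{\mathsf{E}\,}

\begin{document}

\title{On the speeds of processors in the cascade rollback model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Manita and Simonot on the speeds
of three processors in the cascade rollback model with Poisson updates
and messages. The proof works for any number of processors and any
positive rates, and so settles their conjecture: the speed of
processor~$j$ is almost surely the smallest of the update rates of
processors $1,\ldots,j$. It uses only one two-sided pathwise estimate
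and the law of large numbers. The same estimate gives ergodicity in
relative coordinates when the first processor is strictly the slowest.
\end{abstract}

\section{Introduction}

In an optimistic parallel simulation each processor advances its own
local time without waiting for the others. A message with an earlier
timestamp forces its receiver to \emph{roll back}, and the correction
may spread to further processors. Part of the work is thus lost, and one
wants to know how fast the local times grow in the long run.

Probabilistic work on this question includes the analysis of two
processors by Mitra and Mitrani~\cite{MitMit} and studies of many
identical processors, such as~\cite{GAF}. A related line of work gives
throughput formulas and bounds for other models of distributed
simulators~\cite{SKR,CS}.

Manita and Simonot~\cite{MS} (see also~\cite{MS2}) introduced the
\emph{cascade model}, where $N$ processors with rates
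$\lambda_1,\ldots,\lambda_N$ stand in a line and messages go only from
$j$ to $j+1$. They conjectured that, for distinct rates, the speed of
processor $j$ is
\[
\ell(j):=\min(\lambda_1,\ldots,\lambda_j)
\]
\cite[Conjecture~13]{MS}. Their main result \cite[Theorem~4]{MS} is the
case $N=3$; they also state its extension to cascades in which $\ell$
takes each value at most three times \cite[Theorem~15]{MS}. The hard
case, $\lambda_1<\min(\lambda_2,\lambda_3)$, is deduced from the
ergodicity of a planar Markov chain, obtained in seven lemmas by means of
a nonsmooth Foster--Lyapunov function. The other cases are treated by
stochastic comparison. We know of no other proof of this theorem, and of
no earlier proof of the conjecture.

Here we find the speeds directly, for all $N$ and all positive rates,
with no Lyapunov function, no coupling and no division into cases. The
idea is that a processor which has just rolled back is not behind its
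left neighbour, while a processor which has just received a message is
not ahead of it. So the last rollback bounds the local time from below,
and the last message bounds it from above. The law of a multiple
rollback plays no role.

The technique is borrowed from queueing theory, the last rollback taking
the place of the last idle moment of a server. Our lower bound is an
inequality version of the classical formula for departures from queues in
tandem (see, e.g.,~\cite{OC}), for which the rule that the smallest rate
determines the throughput is well known (see, e.g.,~\cite{KN}). Proving
stability by looking backwards in time is the method of Loynes~\cite{Lo}.
Our contribution is the observation that these arguments apply to
cascading rollbacks.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:comp}
gives the basic estimate. The speeds are computed in
Section~\ref{sec:speeds}, where the proof of the main theorem ends. The
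proof in~\cite{MS} also yields ergodicity in relative coordinates when
the first processor is strictly the slowest; Section~\ref{sec:stab}
recovers this for every $N$. Section~\ref{sec:concl} describes the
clusters in the case of distinct rates. A standard ergodicity criterion
is placed in the Appendix.

\section{Description of the cascade model}
\label{sec:model}

\subsection{Dynamics}

Let $\Pi^j$, $1\le j\le N$, and $\Pi^{j-1,j}$, $2\le j\le N$, be
independent Poisson flows on $(0,\infty)$ with intensities $\lambda_j>0$
and $\beta_{j-1,j}>0$. We write $\Pi^j(s,t]$ for the number of points of
$\Pi^j$ in $(s,t]$, and $\Pi^j(t)=\Pi^j(0,t]$. The vector of local times
$X(t)=(x_1(t),\ldots,x_N(t))$ starts from an arbitrary point of $\Z^N$.
Paths are taken right-continuous, so $X(s)$ is the state after all
changes made at time~$s$.

\smallskip
1) At each point of $\Pi^j$ the coordinate $x_j$ grows by one.

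2) At each point of $\Pi^{k,k+1}$ processor $k$ sends a message to
$k+1$. If $x_{k+1}\le x_k$, nothing changes. Otherwise, for some
$l\in\{k+1,\ldots,N\}$, the coordinates $x_{k+1},\ldots,x_l$ are replaced
by smaller values $w_{k+1},\ldots,w_l$ such that
\begin{equation}\label{eq:adm}
w_{k+1}=x_k,\qquad w_q\le w_{q+1}\le\min(x_q,\,x_{q+1}-1)\quad(k<q<l).
\end{equation}

The index $l$ and the values $w_q$ are drawn, with fresh randomness, from
an explicit distribution depending on the current state
\cite[formula~(3)]{MS}. The only feature of this distribution that we use
is its invariance under a common shift of all coordinates, and even this
is not needed for the speeds.

\paragraph*{Relative coordinates.}
Put $y_j(t)=x_j(t)-x_1(t)$ and $Y_c(t)=(y_2(t),\ldots,y_N(t))$. Let
$\tau_1<\tau_2<\cdots$ be the points of the union of all the flows, and
$\tau_0=0$. By shift invariance, $Y(n)=Y_c(\tau_n)$ is a Markov chain on
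$\Z^{N-1}$. It is independent of $(\tau_n)$, because the labels showing
which flow each $\tau_n$ belongs to are independent of $(\tau_n)$.

\subsection{Properties of trajectories}

Almost surely the flows are disjoint and locally finite, and the
trajectory has the following properties.

\begin{itemize}
\item[(A)] Apart from the unit steps at the points of $\Pi^j$, the
coordinate $x_j$ changes only by downward jumps, called \emph{rollbacks}
of $j$. There are finitely many of them in a bounded time interval, and
none if $j=1$.
\item[(B)] If $j$ rolls back at time $s$, then $x_j(s)\ge x_{j-1}(s)$.
\item[(C)] If $s\in\Pi^{j-1,j}$, then $x_j(s)\le x_{j-1}(s)$.
\end{itemize}
Indeed, (A) and (C) are immediate from the two rules, and (B) is the
chain of inequalities $x_k=w_{k+1}\le\cdots\le w_l$ contained
in~\eqref{eq:adm}.

\begin{rem}
Rule 2 is the Markov description of \cite[Section~3]{MS}. In
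\cite[Section~2]{MS} rollbacks are described through the history of the
process: a processor $q$ put back to the value $w$ cancels the messages
it has sent since its last step $w\to w+1$, and $q+1$ may then be put
back to the timestamp of a cancelled message. Since $x_q$ climbs only by
unit steps, it has stayed above $w$ from that step (from time $0$, if
there was none) until the rollback. So the cancelled timestamps exceed
$w$, and (B) holds again, as do (A) and~(C).
Theorems~\ref{t:speed} and~\ref{t:tight} use only (A)--(C), and are
therefore valid for both descriptions.
\end{rem}

\section{Pathwise comparison}
\label{sec:comp}

By (A), for every $j$,
\begin{equation}\label{eq:free}
x_j(t)\le x_j(s)+\Pi^j(s,t],\qquad 0\le s\le t,
\end{equation}
with equality if $j$ has no rollback in $(s,t]$. For $j\ge2$ let
$\rho_j(t)$ be the last rollback time of $j$ in $(0,t]$, and let
$\sigma_j(t)$ be the last point of $\Pi^{j-1,j}$ in $(0,t]$. Each is set
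to $0$ if there is no such time. Put $D=\max_{i,k}|x_i(0)-x_k(0)|$.

\begin{lemma}\label{l:main}
Let $j\ge2$, $t\ge0$, $\rho=\rho_j(t)$ and $\sigma=\sigma_j(t)$. Then
\begin{equation}\label{eq:main}
x_{j-1}(\rho)+\Pi^j(\rho,t]-D\;\le\;x_j(t)\;\le\;
x_{j-1}(\sigma)+\Pi^j(\sigma,t]+D .
\end{equation}
\end{lemma}

\begin{proof}
We have $x_j(\rho)\ge x_{j-1}(\rho)-D$ and
$x_j(\sigma)\le x_{j-1}(\sigma)+D$: at a positive time by (B) and (C),
and at time $0$ by the choice of $D$. Now use \eqref{eq:free} with
$s=\rho$, where it is an equality, and with $s=\sigma$.
\end{proof}

\section{Case of arbitrary $N$}
\label{sec:speeds}

\begin{theorem}\label{t:speed}
For any $N$, any positive intensities and any initial state, almost
surely
\[
v_j^*:=\lim_{t\to\infty}\frac{x_j(t)}{t}=\ell(j),\qquad j=1,\ldots,N.
\]
\end{theorem}

\begin{proof}
Fix an outcome for which all the flows obey the strong law of large
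numbers. Then $\Pi^j(t)/t\to\lambda_j$. Also $\sigma_j(t)/t\to1$, since
the ratio of consecutive points of $\Pi^{j-1,j}$ tends to~$1$. Note that
if $f$ is bounded on bounded intervals and $f(t)/t\to v$, then
\begin{equation}\label{eq:unif}
\sup_{0\le s\le t}|f(s)-vs|=o(t),
\end{equation}
because for each $\varepsilon>0$ there is a $C$ with
$|f(s)-vs|\le C+\varepsilon s$ for all $s\ge0$.

We use induction on $j$. For $j=1$ we have $x_1(t)=x_1(0)+\Pi^1(t)$.
Suppose that $x_{j-1}(t)/t\to v=\ell(j-1)$. Applying \eqref{eq:unif} to
$x_{j-1}$ and to $\Pi^j$ turns \eqref{eq:main} into
\[
v\rho+\lambda_j(t-\rho)-o(t)\;\le\;x_j(t)\;\le\;
v\sigma+\lambda_j(t-\sigma)+o(t).
\]
The left side is at least $\min(v,\lambda_j)\,t-o(t)$, since
$0\le\rho\le t$. The right side is $vt+o(t)$, since $\sigma/t\to1$.
Finally, $x_j(t)\le\lambda_jt+o(t)$ by \eqref{eq:free} with $s=0$. Hence
$x_j(t)/t\to\min(v,\lambda_j)=\ell(j)$.
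\end{proof}

This proves Conjecture~13 of~\cite{MS}, and with it Theorem~15 there.
Taking $N=3$ gives the main theorem of~\cite{MS}, with almost sure
convergence in place of convergence in probability.

\begin{cor}[Case $N=3$]
The vector $(v_1^*,v_2^*,v_3^*)$ equals
\begin{enumerate}
\item $(\lambda_1,\lambda_1,\lambda_1)$ when
$\lambda_1<\min(\lambda_2,\lambda_3)$;
\item $(\lambda_1,\lambda_1,\lambda_3)$ when
$\lambda_2>\lambda_1>\lambda_3$;
\item $(\lambda_1,\lambda_2,\lambda_2)$ when
$\lambda_2<\min(\lambda_1,\lambda_3)$;
\item $(\lambda_1,\lambda_2,\lambda_3)$ when
$\lambda_1>\lambda_2>\lambda_3$.
\end{enumerate}
\end{cor}

\section{Stability in relative coordinates}
\label{sec:stab}

Finer information is obtained by iterating Lemma~\ref{l:main} along the
cascade, back to the slowest processor.

\subsection{Tightness}

\begin{theorem}\label{t:tight}
Let $1\le r\le j\le N$, and assume that $\lambda_r<\lambda_i$ for all
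$i\le j$, $i\ne r$. Then the family of random variables
$x_j(t)-\Pi^r(t)$, $t\ge0$, is tight.
\end{theorem}

\begin{proof}
a) \emph{Processor $r$.} If $r>1$, Theorem~\ref{t:speed} gives
$x_r(t)<x_{r-1}(t)$ for all large $t$, so by (B) processor $r$ has only
finitely many rollbacks. If $r=1$ it has none. In both cases
\[
A:=\sup_{t\ge0}|x_r(t)-\Pi^r(t)|<\infty\quad\text{a.s.}
\]
This settles the case $j=r$. From now on $j>r$.

b) \emph{Fluctuations of the flows.} Put
$\delta=\min_{r<i\le j}(\lambda_i-\lambda_r)>0$,
$\varepsilon=\delta/(2N)$ and
\[
K_t=\max_{1\le i\le N}\ \sup_{0\le u\le t}
\Bigl(\bigl|\Pi^i(t-u,t]-\lambda_iu\bigr|-\varepsilon u\Bigr)\ge0 .
\]
A Poisson flow read backwards from $t$ is again a Poisson flow. So $K_t$
is stochastically smaller than
$\max_i\sup_{u\ge0}(|\Pi^i(u)-\lambda_iu|-\varepsilon u)$, which is a.s.\
finite by the strong law of large numbers. Thus the family $(K_t)$ is
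tight.

For arbitrary times $0\le s_r\le\cdots\le s_j=t$ put $T=t-s_r$ and
\[
S=\sum_{i=r+1}^{j}\Pi^i(s_{i-1},s_i]-\Pi^r(s_r,t].
\]
If $s_r\le a\le b\le t$, then $\Pi^i(a,b]=\Pi^i(a,t]-\Pi^i(b,t]$ differs
from $\lambda_i(b-a)$ by at most $2(K_t+\varepsilon T)$. There are at
most $N$ terms in $S$, so $S$ differs from
$\sum_{i=r+1}^j(\lambda_i-\lambda_r)(s_i-s_{i-1})$ by at most
$2NK_t+\delta T$. The last sum lies between $\delta T$ and $\Lambda T$,
where $\Lambda=\max_i\lambda_i$. Hence, for all choices of the times at
once,
\begin{equation}\label{eq:S}
-2NK_t\le S\le 2NK_t+(\Lambda+\delta)T .
\end{equation}

c) \emph{Lower bound.} Take $s_j=t$ and $s_{i-1}=\rho_i(s_i)$ for
$i=j,\ldots,r+1$. Apply the left half of \eqref{eq:main} to each
$x_i(s_i)$ in turn, and then use
$x_r(s_r)\ge\Pi^r(t)-\Pi^r(s_r,t]-A$. Together with \eqref{eq:S} this
gives
\[
x_j(t)-\Pi^r(t)\ \ge\ S-A-ND\ \ge\ -2NK_t-A-ND .
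\]

d) \emph{Upper bound.} Take instead $s_j=t$ and $s_{i-1}=\sigma_i(s_i)$.
The right half of \eqref{eq:main} gives in the same way
\[
x_j(t)-\Pi^r(t)\ \le\ S+A+ND\ \le\ 2NK_t+(\Lambda+\delta)T+A+ND .
\]
For this choice, $s_i$ is a function of the flows $\Pi^{q-1,q}$ with
$q>i$, so it is independent of $\Pi^{i-1,i}$. Given $s_i$, the difference
$s_i-s_{i-1}$ is therefore distributed as the minimum of $s_i$ and an
exponential variable with parameter $\beta_{i-1,i}$. Hence
$\sE T\le\sum_{i=2}^N\beta_{i-1,i}^{-1}$ for every $t$. Both bounds are
thus finite sums of tight families, and the theorem follows.
\end{proof}

\subsection{Ergodicity}

\begin{cor}\label{c:erg}
Let $N\ge2$. The Markov chain $Y(n)$ is ergodic if and only if
$\lambda_1<\min(\lambda_2,\ldots,\lambda_N)$.
\end{cor}

\begin{proof}
From any state the chain can add $1$ to any single coordinate, or
subtract $1$ from all coordinates, so it is irreducible on $\Z^{N-1}$. It
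is aperiodic, since a message leaves the state $0$ unchanged. If
$\lambda_1<\min(\lambda_2,\ldots,\lambda_N)$, Theorem~\ref{t:tight} with
$r=1$ shows that each family $y_j(t)=x_j(t)-\Pi^1(t)-x_1(0)$ is tight.
So $(Y_c(t))$ is tight, and $Y(n)$ is ergodic by Lemma~\ref{l:crit} of
the Appendix.

Suppose that $\lambda_j\le\lambda_1$ for some $j\ge2$. By
\eqref{eq:free}, $y_j(t)\le y_j(0)+\Pi^j(t)-\Pi^1(t)$. By the central
limit theorem, the right side lies below any fixed level with limiting
probability at least $1/2$. So $(Y_c(t))$ is not tight, and by the same
lemma $Y(n)$ is not ergodic.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Let $\lambda_1,\ldots,\lambda_N$ be distinct. Following~\cite{MS}, call
the level sets $G_1,\ldots,G_m$ of the function $\ell$ the \emph{groups},
and let $j_k$ be the first element of $G_k$. For $j\in G_k$ the
assumption of Theorem~\ref{t:tight} holds with $r=j_k$. So every local
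time in $G_k$ equals the same Poisson process $\Pi^{j_k}(t)$ up to a
tight error, and different groups follow independent Poisson processes.
In particular, distances inside a group are tight, and the central limit
theorem for these Poisson processes gives
\[
\left(\frac{x_j(t)-\ell(j)\,t}{\sqrt{\ell(j)\,t}}\right)_{1\le j\le N}
\ \xrightarrow{\ d\ }\ \bigl(\eta_{k(j)}\bigr)_{1\le j\le N},
\qquad t\to\infty .
\]
Here $k(j)$ is the number of the group containing $j$, and
$\eta_1,\ldots,\eta_m$ are independent standard normal variables. In this
sense the groups are synchronized internally and asymptotically
independent of each other, whatever their sizes, as Manita and Simonot
predicted.

\appendix
\section{Appendix}

The following criterion is standard and is used only in
Corollary~\ref{c:erg}. Its proof is the averaging argument of Krylov and
Bogolyubov. We rely on two textbook facts
\cite[Theorems~1.7.7 and~1.8.3]{No}: a countable irreducible aperiodic
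chain is ergodic (positive recurrent) if and only if it has an invariant
probability distribution, and in that case it converges in law to this
distribution.

\begin{lemma}\label{l:crit}
Let $(\xi_n)$ be a countable irreducible aperiodic Markov chain, and let
$\nu(t)$ be an independent Poisson process with rate $Z>0$. The chain is
ergodic if and only if the laws $p_t$ of $\xi_{\nu(t)}$, $t\ge0$, form a
tight family.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix. Then $p_t=p_0e^{Zt(P-I)}$, so
$\frac{d}{dt}p_t=Z(p_tP-p_t)$ in the norm $\|\cdot\|_1$. If the chain is
ergodic, the continuous curve $p_t$ converges as $t\to\infty$, and so is
tight. Conversely, let $(p_t)$ be tight. The averages
$\mu_n=n^{-1}\int_0^np_t\,dt$ are tight too, so a subsequence of them
converges in $\|\cdot\|_1$ to a probability distribution $\pi$. Since
$\|\mu_nP-\mu_n\|_1=\|p_n-p_0\|_1/(Zn)\to0$, we get $\pi P=\pi$.
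\end{proof}

\end{document}
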